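# A Sharp Size Threshold for Semidefinite Approximations of Interval Linear Matrix Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** The robust feasible set of an $n\times n$ linear matrix inequality with interval coefficients is described exactly by $2^{n-1}$ vertex constraints. It also has a safe approximation of linear size, which overestimates the uncertainty by a factor of at most $\pi/2$. We prove that, in the worst case, any smaller constant factor requires exponential size. For an explicit family, in which the uncertain entries multiply design variables, every safe semidefinite approximation with factor $\pi/2-\varepsilon$ has size at least $\exp(\varepsilon^Cn)$. Here $C$ is an absolute constant, $0<\varepsilon\le1/2$ and $n\ge\varepsilon^{-C}$. Conversely, size $4^{\sqrt\varepsilon\,n}$ always suffices, up to polynomial factors. A threshold of the same kind holds for independent perturbations from any fixed centrally symmetric polytope of matrices. In particular, for every fixed rank, the constant of the matrix cube theorem is optimal among semidefinite approximations of subexponential size. The lower bounds allow arbitrary slack variables and use no complexity hypothesis.

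**Keywords** Semidefinite optimization · Robustness · Interval matrices · Matrix cube · Extended formulations

## 1 Introduction

A semidefinite program (SDP) minimizes a linear function of $x\in\mathbb R^m$ under a linear matrix inequality (LMI)

$$F_0+x_1F_1+\dots+x_mF_m\succeq0,$$

with symmetric coefficients of order $n$. When the entries of the coefficients are known only up to independent intervals, one looks for designs that satisfy the LMI for all admissible data.

Calafiore and Dabbene [1] gave two ways of handling this requirement. The first is exact, and uses $m$ slack variables and $2^{n-1}$ vertex LMIs. The second uses only two LMIs, but it is conservative. By an argument of Ben-Tal and Nemirovski [2], it accepts every design that remains feasible when the intervals are widened by the factor $\pi/2$. It is natural to ask what lies between these extremes. Could a better choice of slack variables bring the factor down to $1.1$, or even to $1.5$, at a moderate cost?

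This paper shows that, in the worst case, it cannot. The size needed for a fixed factor $\gamma$ is $O(n+m)$ when $\gamma\ge\pi/2$, and it is exponential in $n$ for every $\gamma\in[1,\pi/2)$. Near the threshold, the exponential rate lies between two powers of $\pi/2-\gamma$ (Theorem 4.2). The lower bound applies to all semidefinite descriptions of a safe subset of the feasible set, whether or not they are built from vertices. It is proved for a family in which the uncertain entries multiply design variables.

The phenomenon extends beyond entrywise uncertainty. Suppose that an LMI is affected by many independent perturbations, each ranging over a fixed centrally symmetric polytope $\mathcal U$ of matrices. The usual relaxation bounds each perturbation separately. We identify its worst-case factor as a Gaussian constant $\vartheta(\mathcal U)$, and prove that every smaller factor requires exponential size (Theorem 4.1). Hence neither the constants of the matrix cube theorem [2] nor the constant of Nesterov's $\pi/2$ theorem [3] can be improved by SDPs of subexponential size.

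Section 2 states the problem and constructs the approximations. Section 3 prepares the lower bound, and Sect. 4 contains the main results.

### 1.1 Related Literature

The vertex set of [1] goes back to Rohn's test for a single interval matrix [4]. Ben-Tal and Nemirovski [2] bounded the factor of their relaxation by a function of the rank of the perturbations. Helton, Klep, McCullough and Schweighofer [5] proved that this bound is sharp for that particular relaxation. Our results compare it with all other semidefinite approximations.

Briët, Regev and Saket [6] proved that it is NP-hard to improve Nesterov's constant. This implies NP-hardness of approximating the robustness margin of an interval matrix within a constant below $\pi/2$. Such a statement does not give an unconditional or an exponential bound on the size of formulations. From [6], and from the earlier work of Khot and Naor [7], we borrow the idea of comparing a single random variable with a nearly Gaussian sum of its copies.

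Lee, Raghavendra and Steurer [8] showed how to turn lower bounds for sums of squares into lower bounds for all semidefinite formulations. Exponential bounds have recently been obtained for the matching polytope [9] and for constraint satisfaction and related problems [10, 11]. Lemma 3.2 is a transfer result of this kind. We claim no priority for it, and give a short proof of the version that we need. The pseudo-expectation of Lemma 3.3 follows Grigoriev [12] and Schoenebeck [13], with local codes as in Tulsiani [14].

The main new ingredient is Proposition 3.1. It reaches the exact Gaussian constant for every $\mathcal U$, at a degree proportional to the dimension. Since an LMI tests all real vectors, the construction must also control vectors concentrated on few coordinates. This is done by a level-set argument in the spirit of Bilu and Linial [15].

### 1.2 Notations

We write $\mathbb S^n$ for the real symmetric matrices of order $n$, and $\succeq$ for the semidefinite order. The symbols $\le$ and $|\cdot|$ act entrywise. The Euclidean, maximum and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$. The coordinate vectors are $e_j$, and $[t]=\{1,\dots,t\}$. A sign matrix is a diagonal matrix with diagonal entries $\pm1$. Every function on $\{\pm1\}^t$ is a unique combination of the monomials $z^I=\prod_{i\in I}z_i$, $I\subseteq[t]$, and its degree refers to this expansion.

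## 2 Approximations of Interval SDPs

Let $\bar F_i,B_i\in\mathbb S^n$, with $B_i\ge0$, and put

$$\bar F(x)=\bar F_0+\sum_{i=1}^m x_i\bar F_i,\qquad B(y)=B_0+\sum_{i=1}^m y_iB_i.$$

The robust feasible set at uncertainty level $\rho\ge0$ is

$$\mathcal X(\rho)=\Big\{x:\ \bar F(x)+\Delta_0+\sum_{i=1}^m x_i\Delta_i\succeq0\ \text{ for all }\Delta_i\in\mathbb S^n,\ |\Delta_i|\le\rho B_i\Big\}.$$

Minimizing each entry's contribution separately, as in [1, Lemma 2.2], gives

$$x\in\mathcal X(\rho)\iff v^\top\bar F(x)v\ge\rho\,|v|^\top B(|x|)\,|v|\quad\forall v\in\mathbb R^n.\tag{1}$$

**Definition 2.1** Let $\gamma\ge1$. A set $\mathcal K$ is a *$\gamma$-tight approximation* if

$$\mathcal X(\gamma)\subseteq\mathcal K\subseteq\mathcal X(1).$$

A set has a *formulation of size $s$* if it is an affine image of $\{w:\mathcal M(w)\succeq0\}$, for some affine map $\mathcal M$ with values in $\mathbb S^s$. Its *size* is the least such $s$, and is infinite if there is none.

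The size of a system of LMIs is thus at most the sum of their orders. Slack variables and linear equations are free, and the coefficients may be arbitrary real numbers.

**Problem 2.1** (Size Versus Conservatism) Given $\gamma\ge1$, determine how large a $\gamma$-tight approximation of an interval LMI of order $n$ must be in the worst case.

The worst-case growth will already appear in the following family.

*Example 2.1* (Disjoint Uncertain Couplings) Let $n=2L$. The design variables are $X\in\mathbb S^n$ and $x\in\mathbb R^L$, and the constraint at level $\rho$ is

$$X+\operatorname{diag}\left(x_1\begin{bmatrix}0&\delta_1\\ \delta_1&0\end{bmatrix},\dots,x_L\begin{bmatrix}0&\delta_L\\ \delta_L&0\end{bmatrix}\right)\succeq0\qquad\forall\,|\delta_l|\le\rho.\tag{2}$$

The coefficients of the entries of $X$ are exact. The coefficient of each $x_l$ has one uncertain pair of entries.

### 2.1 The Two Known Formulations

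By [1, Theorem 2.1], $x\in\mathcal X(1)$ if and only if there is $y\ge|x|$ such that $\bar F(x)\succeq SB(y)S$ for all sign matrices $S$ with $S_{11}=1$. This formulation has size $n2^{n-1}+2m$. The relaxation of [1, Corollary 2.2] is

$$\bar F(x)\succeq T\succeq B(y),\qquad y\ge|x|,\qquad T\text{ diagonal},\tag{3}$$

and has size $2n+2m$. Its tightness follows from the Gaussian argument of [2].

**Lemma 2.1** *Let $A,B\in\mathbb S^n$, with $B\ge0$. If $v^\top Av\ge\frac\pi2|v|^\top B|v|$ for all $v$, then $A\succeq T\succeq B$ for some diagonal $T$. Consequently, (3) is $\pi/2$-tight.*

*Proof* The pairs $(A,B)$ of symmetric matrices that admit such a $T$ form a convex cone. It is closed, because $B_{ii}\le T_{ii}\le A_{ii}$. If our pair is outside it, separation gives $Z,Y\succeq0$ with equal diagonals and $\operatorname{tr}AZ<\operatorname{tr}BY$.

Let $g$ be a centered Gaussian vector with covariance $Z$. For standard normal variables with correlation $r$, the expected absolute value of the product is $\frac2\pi(\sqrt{1-r^2}+r\arcsin r)\ge\frac2\pi$. Hence

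$$\tfrac\pi2\,\mathbb E|g_ig_j|\ge\sqrt{Z_{ii}Z_{jj}}\ge Y_{ij}.$$

Averaging the hypothesis over $v=g$ yields $\operatorname{tr}AZ\ge\operatorname{tr}BY$, a contradiction.

By (1), the system (3) therefore accepts $\mathcal X(\pi/2)$. It accepts only points of $\mathcal X(1)$, since $v^\top Tv=|v|^\top T|v|$. □

### 2.2 Intermediate Vertex Sets

The two formulations can be mixed. We enumerate signs on a principal submatrix, relax the remaining entries, and average over the choice of the submatrix.

**Proposition 2.1** *Let $2\le q\le p$ be integers, and define $\gamma$ by*

$$\frac1\gamma=\frac2\pi+\Big(1-\frac2\pi\Big)\frac{q(q-1)}{p(p-1)}.\tag{4}$$

*Every interval LMI has a $\gamma$-tight approximation of size at most $2m+2n\binom pq2^{q\lceil n/p\rceil}$.*

*Proof* Divide $[n]$ into $p$ groups of at most $\lceil n/p\rceil$ indices. For each choice of $q$ groups, let $J$ be their union, and let $B^J(y)$ be $B(y)$ with the entries outside $J\times J$ set to zero. Require $y\ge|x|$. For each $J$ and each sign matrix $S$ with $S_{ii}=1$ outside $J$, introduce a diagonal variable $T_{J,S}$ and require

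$$\bar F(x)-\gamma SB^J(y)S\ \succeq\ T_{J,S}\ \succeq\ \frac{2\gamma}\pi\big(B(y)-B^J(y)\big).\tag{5}$$

Suppose that $x\in\mathcal X(\gamma)$, and take $y=|x|$. By (1), the quadratic form of the left side of (5) is at least $\gamma|v|^\top(B(y)-B^J(y))|v|$. Lemma 2.1 then supplies $T_{J,S}$.

Conversely, suppose that (5) holds. Given $v$, choose $S$ to match the signs of $v$ on $J$. We obtain

$$v^\top\bar F(x)v\ge\gamma\,|v|^\top\Big[\frac2\pi B(y)+\Big(1-\frac2\pi\Big)B^J(y)\Big]|v|.$$

Each entry belongs to $J\times J$ for at least a fraction $q(q-1)/(p(p-1))$ of the choices. Averaging and using (4) gives $v^\top\bar F(x)v\ge|v|^\top B(y)|v|$. Hence $x\in\mathcal X(1)$. □

*Remark 2.1* With $q=p-1$ and $p$ large, every fixed $\gamma>1$ is achieved with a base smaller than 2. For $n=60$ and $q=2$, the choices $p=3,6,10$ give factors of about $1.320$, $1.513$ and $1.551$. They use $3\cdot2^{40}$, $15\cdot2^{20}$ and $45\cdot2^{12}$ pairs of LMIs, respectively.

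## 3 Preliminary Results for the Lower Bound

### 3.1 From Pseudo-Expectations to Size

The *psd rank* of a nonnegative matrix is the least $s$ for which its entries can be written as $\operatorname{tr}P_iQ_j$, with $P_i,Q_j\succeq0$ of order $s$. The following fact is standard [16].

**Lemma 3.1** *Let $\mathcal K$ have a formulation of size $s$. If finitely many affine functions $\ell_i$ are nonnegative on $\mathcal K$, and $p_j$ are finitely many points of $\mathcal K$, then the matrix $(\ell_i(p_j))$ has psd rank at most $s+1$.*

*Proof* Restrict $w$ to the affine hull of the feasible set of $\mathcal M$. Compress $\mathcal M$ to its range at a relative interior point. The resulting LMI describes the same set and is strictly feasible. By duality, $\ell_i$, viewed as a function of $w$, equals $\operatorname{tr}P_i\mathcal M(w)+c_i$ with $P_i\succeq0$ and $c_i\ge0$. Use the factors $\operatorname{diag}(P_i,c_i)$ and $\operatorname{diag}(\mathcal M(w_j),1)$, where $w_j$ is a feasible preimage of $p_j$. □

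A *pseudo-expectation of degree $d$* on $\{\pm1\}^t$ is a linear functional $\tilde{\mathbb E}$ on real functions such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}\psi^2\ge0$ whenever $\deg\psi\le d$. It satisfies the Cauchy–Schwarz inequality on functions of degree at most $d$.

For $y\in\{\pm1\}^{t\times b}$ and $J=(j_1,\dots,j_t)\in[b]^t$, write $y_J=(y_{1j_1},\dots,y_{tj_t})$.

**Lemma 3.2** *Let $1\le d\le t$ be integers, and let $f:\{\pm1\}^t\to[0,1]$ have degree at most $2d$. Suppose that $\tilde{\mathbb E}f\le-\nu<0$ for a pseudo-expectation of degree $d$. If $b\ge(10t/d)^3$, then the matrix $(f(y_J))_{y,J}$ has psd rank at least $\nu e^{d/4}/8$.*

*Proof* Put $\lambda=10t/d$. All ordinary expectations in this proof are uniform.

*Step 1: one row.* Let $P$ be a function on $\{\pm1\}^b$ with positive semidefinite values, of any order. Put $P_0=\mathbb EP(y)$ and $P_j=\mathbb E\,y_jP(y)$. For fixed $j$, define symmetric matrices $U,V$ by

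$$U+zV=\big(\mathbb E[P(y)\mid y_j=z]\big)^{1/2}=(P_0+zP_j)^{1/2},\qquad z=\pm1.$$

Then $P_0=U^2+V^2$, $P_j=UV+VU$ and $U\succeq\pm V$. If $u$ is a unit eigenvector of $V$ with eigenvalue $\tau$, then

$$|u^\top P_ju|=2|\tau|\,u^\top Uu\ge2\tau^2.$$

Summing squares over an eigenbasis gives $\|V^2\|_F\le\frac12\|P_j\|_F$, an inequality of Powers–Størmer type.

Let $W=[\,U\ \ \sqrt\lambda V\,]$ and $G_j=W^\top W\succeq0$. In terms of the four blocks of $G_j$,

$$\mathbb E[P(y)\mid y_j=z]=\sum_{i,i'\in\{0,1\}}(z/\sqrt\lambda)^{i+i'}G_j[i,i'].\tag{6}$$

Moreover,

$$\|G_j\|_F=\|WW^\top\|_F=\|P_0+(\lambda-1)V^2\|_F\le\|P_0\|_F+\tfrac\lambda2\|P_j\|_F.$$

Thus $\|G_j\|_F^2\le(1+\lambda^2/(4b))(\|P_0\|_F^2+b\|P_j\|_F^2)$. Averaging over $j$, and using Bessel's inequality and $b\ge\lambda^3$, we get

$$\mathbb E_j\|G_j\|_F^2\le e^{1/\lambda}\,\mathbb E\|P(y)\|_F^2.\tag{7}$$

*Step 2: all rows.* Suppose that $f(y_J)=\operatorname{tr}P(y)Q_J$, with positive semidefinite factors of order at most $s$. After restricting to the range of $\mathbb E_JQ_J$ and applying a congruence, we may assume $\mathbb E_JQ_J$ is the identity. Then

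$$\|P(y)\|_F\le\operatorname{tr}P(y)=\mathbb E_Jf(y_J)\le1,\qquad \mathbb E_J\|Q_J\|_F\le s.$$

Apply Step 1 to the first row of $y$, with the other rows fixed. For each $j_1$, the result is a positive semidefinite function of the remaining rows. Apply Step 1 to this function and the second row, and continue. Since (6) is linear in $G_j$, it is preserved by the later averaging. We end with matrices $G_J\succeq0$, whose blocks are indexed by subsets of $[t]$, such that

$$\mathbb E[P(y)\mid y_J=z]=\sum_{I,I'}\lambda^{-(|I|+|I'|)/2}z^Iz^{I'}G_J[I,I'].$$

By (7), $\mathbb E_J\|G_J\|_F^2\le e^{t/\lambda}$.

Markov's inequality gives a $J$ with $\|Q_J\|_F\le3s$ and $\|G_J\|_F^2\le3e^{t/\lambda}$. The scalar matrix $\Gamma_{II'}=\operatorname{tr}(Q_JG_J[I,I'])$ is positive semidefinite, and

$$f(z)=\sum_{I,I'}\lambda^{-(|I|+|I'|)/2}\,\Gamma_{II'}z^Iz^{I'},\qquad\|\Gamma\|_F^2\le27s^2e^{t/\lambda}.\tag{8}$$

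*Step 3: evaluation.* Redefine $\tilde{\mathbb E}$ to vanish on monomials of degree above $2d$. This preserves the hypotheses. By Cauchy–Schwarz, we now have $|\tilde{\mathbb E}z^I|\le1$ for all $I$.

Apply $\tilde{\mathbb E}$ to (8). The terms with $|I|,|I'|\le d$ have a nonnegative sum. Bounding the others by Cauchy–Schwarz gives

$$\nu^2\le2\|\Gamma\|_F^2\sum_{|I|>d}\lambda^{-|I|}\sum_{I'}\lambda^{-|I'|}.$$

The first sum is at most $e^{-d}(1+e/\lambda)^t\le e^{-d+3t/\lambda}$, and the second is at most $e^{t/\lambda}$. Therefore $\nu^2\le54s^2e^{-d+5t/\lambda}=54s^2e^{-d/2}$. □

### 3.2 Flat Vectors That Appear Concentrated

We next construct linear maps whose values are, on average, spread over many coordinates for every real input. Under a suitable pseudo-expectation, however, each value is a signed coordinate vector.

**Lemma 3.3** *There is an absolute constant $C$ with the following property. Let $0<\theta\le1/2$ and $D=\lceil1/\theta\rceil$. There are an integer $k\le\theta^{-C}$ and a number $\delta\ge\theta^C$ such that, for every $N\ge k/\delta$, one can find linear maps $\alpha_c:\mathbb R^N\to\mathbb R^k$, $c\in[DN]$, each depending on at most $k$ coordinates, for which:*

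*(i) $\|\alpha_c(\beta)\|=1$ for all $\beta\in\{\pm1\}^N$.*

*(ii) For all $\beta\in\mathbb R^N$,*

$$\sum_c\|\alpha_c(\beta)\|_\infty^2\le\theta\sum_c\|\alpha_c(\beta)\|^2+2\|\beta\|^2.$$

*(iii) There is a pseudo-expectation of degree $\delta N$ on $\{\pm1\}^N$ such that, for each $c$, $\tilde{\mathbb E}\psi=0$ whenever $\psi$ has degree at most $k$ and vanishes on $\{\beta:\alpha_c(\beta)\in\{\pm e_1,\dots,\pm e_k\}\}$.*

*Proof* Let $k$ be the least power of two such that

$$k\ge8/\theta,\qquad 16e^2Dk^3e^{-k\theta^2/128}\le1,$$

and put $\delta=(100Dk^3)^{-2}$. Both $k$ and $1/\delta$ are bounded by a power of $1/\theta$.

Let $H$ be the Sylvester–Hadamard matrix of order $k$, so that $H=H^\top$ and $H/\sqrt k$ is orthogonal. Choose indices $i(c,j)\in[N]$ and signs $\sigma_{cj}$ independently and uniformly, and set

$$\beta^{(c)}=(\sigma_{cj}\beta_{i(c,j)})_{j\in[k]},\qquad\alpha_c(\beta)=\tfrac1kH\beta^{(c)}.$$

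Then $\|\alpha_c(\beta)\|^2=\|\beta^{(c)}\|^2/k$, which proves (i).

*Two properties of the random choice.* Call $c$ *bad* for $y\in\{0,\pm1\}^N$ if $\|\alpha_c(y)\|_\infty>\theta/8$. Let $y$ have $u\ge1$ nonzero entries. If $c$ is bad, then $i(c,j)$ lies in the support of $y$ for at least two values of $j$. This has probability at most $(ku/N)^2$. Given the indices, Hoeffding's inequality for the signs bounds the probability of being bad by $2ke^{-k\theta^2/128}$. Hence the probability that some such $y$ has at least $u$ bad values of $c$ is at most

$$\binom Nu2^u\binom{DN}u\Big(2k^3e^{-k\theta^2/128}\frac{u^2}{N^2}\Big)^u\le\big(4e^2Dk^3e^{-k\theta^2/128}\big)^u\le4^{-u}.$$

Next, take $u\le4\delta N$ values of $c$, and list their $ku$ indices in order. Call a position a *repeat* if its index occurs earlier in the list. Given the earlier positions, a repeat has probability at most $ku/N$. Since $ek^2u/N\le1$, the probability that some such list has at least $3u/2$ repeats is at most

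$$\Big(\frac{eDN}u\Big)^u\Big(\frac{ek^2u}N\Big)^{3u/2}=\Big(e^{5/2}Dk^3\sqrt{u/N}\Big)^u\le4^{-u}.$$

All these probabilities sum to at most $2/3$. We may therefore fix the indices and signs so that:

(P1) For each $y\in\{0,\pm1\}^N$, at most $|\operatorname{supp}y|$ values of $c$ are bad.

(P2) The list of any $u\le4\delta N$ values of $c$ has at most $3u/2$ repeats.

*Proof of (ii).* Write $\beta=\int_0^\infty y^\tau d\tau$, where $y^\tau_i=\operatorname{sign}\beta_i$ if $|\beta_i|>\tau$, and $y_i^\tau=0$ otherwise. Let $\mathcal T_c$ be the set of $\tau$ for which $c$ is bad for $y^\tau$, and let $|\mathcal T_c|$ be its measure. Put $\kappa=\sqrt{\theta/8}$.

For $\alpha_c(\beta)\ne0$, split the integral at $\tau_c=\|\alpha_c(\beta)\|/\kappa$. Since $\|\alpha_c(y^\tau)\|_\infty\le1$,

$$\int_0^{\tau_c}\|\alpha_c(y^\tau)\|_\infty d\tau\le\kappa^2\tau_c+|\mathcal T_c|.$$

For the remaining part,

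$$\int_{\tau_c}^\infty\|\alpha_c(y^\tau)\|_\infty d\tau\le\frac1k\sum_j\big(|\beta_{i(c,j)}|-\tau_c\big)_+\le\frac{\|\alpha_c(\beta)\|^2}{\tau_c}.$$

Thus, for every $c$, we have $\|\alpha_c(\beta)\|_\infty\le2\kappa\|\alpha_c(\beta)\|+|\mathcal T_c|$, and so

$$\|\alpha_c(\beta)\|_\infty^2\le\theta\|\alpha_c(\beta)\|^2+2|\mathcal T_c|^2.$$

Finally, (P1) gives

$$\sum_c|\mathcal T_c|^2\le\sum_c\int_{\mathcal T_c}2\tau\,d\tau\le\int_0^\infty2\tau\,|\operatorname{supp}y^\tau|\,d\tau=\|\beta\|^2.$$

*Proof of (iii).* The columns of $H$ and their negatives form a group $\mathcal G$ under entrywise multiplication. The vector $\alpha_c(\beta)$ is a signed coordinate vector exactly when $\beta^{(c)}\in\mathcal G$.

Let $\mathcal G^\perp$ consist of the subsets of $[k]$ on which every member of $\mathcal G$ has product one. It is a group under symmetric difference. Its members have even cardinality, since $-\mathbf1\in\mathcal G$. None has cardinality two, since the rows of $H$ are distinct.

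For a tuple $w=(w_c)$ of members of $\mathcal G^\perp$, let $|w|$ count its nonempty components. Define a sign $\sigma(w)$ and a set $\partial w\subseteq[N]$ by the identity

$$\prod_c\prod_{j\in w_c}\beta^{(c)}_j=\sigma(w)\beta^{\partial w},\qquad\beta\in\{\pm1\}^N.$$

Both $\sigma$ and $\partial$ are group homomorphisms. The product has at least $4|w|$ factors. If $|w|\le4\delta N$, then (P2) shows that at most $3|w|$ factors share their index with another factor. Hence

$$|w|\le4\delta N\quad\Longrightarrow\quad|\partial w|\ge|w|.\tag{9}$$

Call $w$ *short* if $|w|\le2\delta N$. By (9), distinct short tuples have distinct sets $\partial w$. Define $\tilde{\mathbb E}\beta^I=\sigma(w)$ if $I=\partial w$ for a short $w$, and $\tilde{\mathbb E}\beta^I=0$ otherwise.

For sets of cardinality at most $\delta N$, write $I\sim I'$ if their symmetric difference is $\partial w$ for a short $w$. This relation is transitive. Indeed, the sum $w$ of the tuples for $I\sim I'$ and $I'\sim I''$ has $|w|\le4\delta N$ and $|\partial w|\le2\delta N$, so it is short by (9). In a class with representative $I_0$,

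$$\tilde{\mathbb E}(\beta^I\beta^{I'})=\tilde{\mathbb E}(\beta^I\beta^{I_0})\,\tilde{\mathbb E}(\beta^{I'}\beta^{I_0}).$$

Between different classes the moment is zero. The moment matrix is therefore positive semidefinite, and $\tilde{\mathbb E}$ has degree $\delta N$.

The indicator $\chi_c$ of the event $\beta^{(c)}\in\mathcal G$ is the average of $\prod_{j\in w_c}\beta_j^{(c)}$ over $w_c\in\mathcal G^\perp$. Hence $\tilde{\mathbb E}\chi_c=1$ and $\tilde{\mathbb E}(1-\chi_c)^2=0$. A function $\psi$ as in (iii) equals $(1-\chi_c)\psi$. Since $k\le\delta N$, Cauchy–Schwarz gives $\tilde{\mathbb E}\psi=0$. □

### 3.3 Robust Inequalities That Are Hard to Certify

Let $\mathcal U\subset\mathbb S^\mu$ be a nonzero polytope with $\mathcal U=-\mathcal U$, and put

$$h(u)=\max_{\Delta\in\mathcal U}u^\top\Delta u,\qquad u\in\mathbb R^\mu.$$

The function $h$ is nonnegative, even and homogeneous of degree two.

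A *test map* is an odd map $\xi:\{\pm1\}^r\to\mathbb R^\mu$ with $\mathbb Eh(\xi)>0$, where $\xi$ is evaluated at a uniform random point. Let $g$ be the centered Gaussian vector with covariance $\mathbb E\xi\xi^\top$, and define

$$a=\mathbb Eh(\xi),\qquad a_0=\mathbb Eh(g),\qquad\vartheta(\mathcal U,\xi)=a/a_0.$$

Here $a_0>0$, since the support of $g$ contains all values of $\xi$. In this subsection, $C$ denotes constants that depend only on $\mathcal U$ and $\xi$ and may change from line to line. In particular,

$$|h(u)-h(u')|\le C(\|u\|+\|u'\|)\,\|u-u'\|.\tag{10}$$

**Lemma 3.4** *For $0<\eta\le1/2$ there is $K\in[1,\eta^{-C}]$ with the following property. For every $k$, there are $M\le(k/\eta)^C$ and points $\omega_{ij}\in\{\pm1\}^r$, $i\in[M]$, $j\in[k]$, such that the function*

$$\Phi(\alpha)=\frac1M\sum_{i=1}^Mh\Big(\sum_{j=1}^k\alpha_j\xi(\omega_{ij})\Big)$$

*satisfies $\Phi(e_j)\ge a-\eta$ for all $j$, and*

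$$\Phi(\alpha)\le(a_0+\eta)\|\alpha\|^2+K\|\alpha\|_\infty^2\qquad\forall\alpha\in\mathbb R^k.$$

*Proof* By homogeneity, we may take $\|\alpha\|=1$. We use Lindeberg's replacement method.

For $0<\tau\le1$, let $h_\tau(u)=\mathbb Eh(u+\tau\zeta)$, with $\zeta$ standard Gaussian in $\mathbb R^\mu$. By (10), $|h_\tau(u)-h(u)|\le C\tau(1+\|u\|)$. Differentiating the Gaussian density bounds the third derivatives of $h_\tau$ by $C\tau^{-3}(1+\|u\|^2)$.

Let $\xi_1,\dots,\xi_k$ be independent copies of $\xi$. In $\mathbb Eh_\tau(\sum_j\alpha_j\xi_j)$, replace them one at a time by independent copies of $g$. The first two moments agree, and all partial sums have second moment at most $C$. By Taylor's formula, the $j$th replacement changes the expectation by at most $C\tau^{-3}|\alpha_j|^3$. The final sum is distributed as $g$, so

$$\mathbb Eh\Big(\sum_j\alpha_j\xi_j\Big)\le a_0+C\tau+C\tau^{-3}\|\alpha\|_\infty\le a_0+2C\tau+C\tau^{-7}\|\alpha\|_\infty^2.$$

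Take $\tau=\eta/(4C)$ and $K=C\tau^{-7}$, where we may assume $C\ge1$.

Now choose the $\omega_{ij}$ independently and uniformly. On the unit sphere, each of the $M$ functions averaged in $\Phi$ is bounded by $Ck$ and is $Ck$-Lipschitz. Apply Hoeffding's inequality on a net of mesh $\eta/(8Ck)$, which needs at most $(24Ck/\eta)^k$ points. For some $M=O(k^3\eta^{-2}\log(k/\eta))$, we obtain a choice with $|\Phi-\mathbb E\Phi|\le\eta/2$ on the whole sphere. Since $\mathbb E\Phi(e_j)=a$, both claims follow. □

**Proposition 3.1** *Let $0<\varepsilon\le1/2$ and $1\le\gamma\le\vartheta(\mathcal U,\xi)-\varepsilon$. There is an integer $\Lambda\le\varepsilon^{-C}$ such that, for every $N\ge\Lambda$, there are an integer $L_0\in[N,\Lambda N]$ and a quadratic form $\Psi$ on $(\mathbb R^\mu)^{L_0}$ with the following properties.*

*(i) $\Psi(v)\ge\sum_lh(v_l)$ for all $v$.*

*(ii) The function on $(\{\pm1\}^r)^{L_0}$ given by*

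$$f(z)=\gamma\Psi\big(\xi(z_1),\dots,\xi(z_{L_0})\big)-\sum_lh(\xi(z_l))$$

*has degree at most $2r$ and satisfies $0\le f\le\Lambda N$.*

*(iii) Some pseudo-expectation of degree $N/\Lambda$ satisfies $\tilde{\mathbb E}f\le-N/\Lambda$.*

*Proof* Let $\eta$ be a small constant multiple of $\varepsilon$, to be fixed below. Take $K$ from Lemma 3.4, apply Lemma 3.3 with $\theta=\eta/K$, and then take $M$ and the $\omega_{ij}$ for the resulting $k$. The numbers $K,D,k,M,1/\delta$ are at most $\varepsilon^{-C}$ and do not depend on $N$.

*The quadratic form.* Let $L_0=N+DNM$. Label the blocks of $v$ as *inputs* $v_l$, $l\in[N]$, and *outputs* $v_{ci}$, $c\in[DN]$, $i\in[M]$. Fix $\omega_*$ with $\xi_*=\xi(\omega_*)\ne0$. Define $\beta$ and $\hat v$ as linear functions of $v$ by

$$\beta_l=\frac{\xi_*^\top v_l}{\|\xi_*\|^2},\qquad\hat v_l=\beta_l\xi_*,\qquad\hat v_{ci}=\sum_j[\alpha_c(\beta)]_j\,\xi(\omega_{ij}).$$

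The sum of $h$ over the blocks of $\hat v$ equals $h(\xi_*)\|\beta\|^2+M\sum_c\Phi(\alpha_c(\beta))$. By Lemma 3.4 and Lemma 3.3(ii), it is at most

$$\Psi_0(v)=M(a_0+2\eta)\sum_c\|\alpha_c(\beta)\|^2+\big(2KM+h(\xi_*)\big)\|\beta\|^2.$$

By (10), there is a constant $C_0$ such that $h(u)\le h(\hat u)+\eta\|\hat u\|^2+C_0\eta^{-1}\|u-\hat u\|^2$ for all $u,\hat u$. Thus (i) holds for

$$\Psi(v)=\Psi_0(v)+\eta\|\hat v\|^2+C_0\eta^{-1}\|v-\hat v\|^2.$$

Each term of $f$ involves at most two blocks, so $\deg f\le2r$. Also, $f\ge0$ by (i). When all blocks of $v$ are values of $\xi$, we have $\|\alpha_c(\beta)\|\le\|\beta\|_\infty\le C$, and each block of $\hat v$ has norm at most $C\sqrt k$. Hence $f\le\varepsilon^{-C}N$.

*The pseudo-expectation.* To $\beta\in\{\pm1\}^N$ associate a point $z(\beta)$ as follows. On inputs, put $z_l=\beta_l\omega_*$. On outputs, put $z_{ci}=\pm\omega_{ij}$ if $\alpha_c(\beta)=\pm e_j$, and $z_{ci}=\omega_{i1}$ if $\alpha_c(\beta)$ is not a signed coordinate vector. Each coordinate of $z(\beta)$ depends on at most $k$ coordinates of $\beta$. Substitution into the functional of Lemma 3.3 therefore gives a pseudo-expectation of degree $\delta N/k$ in $z$.

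Let $v$ be obtained by applying $\xi$ to each block of $z(\beta)$. Since $\xi$ is odd, the linear formula above recovers the same $\beta$. We have $v=\hat v$ on inputs, and $v_{ci}=\hat v_{ci}$ whenever $\alpha_c(\beta)$ is a signed coordinate vector.

A nonnegative function of at most $k$ coordinates of $\beta$ is the square of a function of degree at most $k$, so its pseudo-expectation is nonnegative. Together with Lemma 3.3(iii), applied block by block, this gives

$$\tilde{\mathbb E}\|v-\hat v\|^2=0,\qquad\tilde{\mathbb E}\|\hat v\|^2=\tilde{\mathbb E}\|v\|^2\le CL_0.$$

Using $\|\alpha_c(\beta)\|=1$, $\|\beta\|^2=N$ and $K/D\le\eta$, we conclude that

$$\tilde{\mathbb E}\Psi(v)\le DNM(a_0+C\eta).$$

On the other hand, for every $c$ and $\beta$, the sum $\sum_ih(v_{ci})$ equals $M\Phi(e_j)$ for some $j$. It is therefore at least $M(a-\eta)$, and so is its pseudo-expectation. The inputs contribute the nonnegative constant $Nh(\xi_*)$. Since $\gamma a_0\le a-\varepsilon a_0$,

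$$\tilde{\mathbb E}f\le DNM(-\varepsilon a_0+C\eta).$$

Fix $\eta/\varepsilon$ small enough that $C\eta\le\varepsilon a_0/2$. All claims now hold with $\Lambda\le\varepsilon^{-C}$. □

## 4 Threshold Results

### 4.1 LMIs with Independent Block Uncertainty

With $\mathcal U$ and $h$ as in Sect. 3.3, let $\mathcal X(\rho)$ now denote the set of $x$ such that

$$\bar F(x)+\sum_{l=1}^L\varphi_l(x)R_l^\top\Delta_lR_l\succeq0\qquad\forall\,\Delta_1,\dots,\Delta_L\in\rho\,\mathcal U.\tag{11}$$

Here the $\varphi_l$ are affine scalar functions and $R_l\in\mathbb R^{\mu\times n}$. Equivalently,

$$v^\top\bar F(x)v\ge\rho\sum_l|\varphi_l(x)|\,h(R_lv)\qquad\forall v\in\mathbb R^n.\tag{12}$$

Definition 2.1 applies without change. If $\Delta^1,\dots,\Delta^V$ are the vertices of $\mathcal U$, the usual relaxation is

$$\bar F(x)\succeq\sum_lY_l,\qquad Y_l\succeq\varphi_l(x)R_l^\top\Delta^jR_l\quad(l\in[L],\ j\in[V]).\tag{13}$$

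It has size $n(1+LV)$. The lower bound will concern the special case

$$X+\operatorname{diag}(x_1\Delta_1,\dots,x_L\Delta_L)\succeq0\qquad\forall\,\Delta_l\in\rho\,\mathcal U,\tag{14}$$

of order $n=\mu L$, with design variables $X\in\mathbb S^n$ and $x\in\mathbb R^L$.

Let $\vartheta(\mathcal U)$ be the least constant such that

$$\mathbb Eh(\xi)\le\vartheta(\mathcal U)\,\mathbb Eh(g)\tag{15}$$

for every finitely supported random vector $\xi$, where $g$ is centered Gaussian with covariance $\mathbb E\xi\xi^\top$.

This constant is finite. To see this, restrict to the span of the support and change coordinates so that the covariance is the identity. Both expectations are then comparable, within factors depending only on $\mu$, to the largest norm of a matrix in the transformed set $\mathcal U$.

Moreover, $\vartheta(\mathcal U)$ is the supremum of $\vartheta(\mathcal U,\xi)$ over test maps. Indeed, suppose that $\xi$ takes values $u_i$ with probabilities $p_i\ge0$, $i\in[2^{r-1}]$. An odd map with values $\pm(2^{r-1}p_i)^{1/2}u_i$ gives the same two expectations.

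**Theorem 4.1** (Threshold for Block Uncertainty) *Let $\mathcal U\subset\mathbb S^\mu$ be a nonzero polytope with $\mathcal U=-\mathcal U$.*

*(a) The relaxation (13) of any constraint (11) is $\vartheta(\mathcal U)$-tight.*

*(b) For every test map $\xi$, there is $C=C(\mathcal U,\xi)$ with the following property. If $0<\varepsilon\le1/2$, $1\le\gamma\le\vartheta(\mathcal U,\xi)-\varepsilon$ and $L\ge\varepsilon^{-C}$, then every $\gamma$-tight approximation of (14) has size at least $\exp(\varepsilon^CL)$.*

*In particular, for each fixed $\gamma\in[1,\vartheta(\mathcal U))$, every $\gamma$-tight approximation of (14) has size $2^{\Omega(n)}$.*

*Proof* (a) We follow the method of [2]. Clearly (13) implies (11) at level 1. Suppose that (13) rejects $x$.

The matrices that dominate some admissible sum $\sum_lY_l$ form a convex set. It is closed, because each admissible $Y_l$ is positive semidefinite. Separation gives $Z\succeq0$ with

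$$\operatorname{tr}\bar F(x)Z<\sum_l\inf\big\{\operatorname{tr}YZ:\ Y\succeq\varphi_l(x)R_l^\top\Delta^jR_l\ \ \forall j\big\}.$$

Each of these programs is strictly feasible. By duality, the $l$th infimum equals $\varphi_l(x)\sum_j\operatorname{tr}(R_l^\top\Delta^jR_lZ_j)$ for some $Z_j\succeq0$ with sum $Z$. Decomposing the $Z_j$ into rank-one matrices bounds this number by $|\varphi_l(x)|\,\mathbb Eh(R_lw)$, where $w$ is finitely supported and $\mathbb Eww^\top=Z$.

Let $g$ be centered Gaussian with covariance $Z$. By (15),

$$\mathbb E\,g^\top\bar F(x)g<\vartheta(\mathcal U)\sum_l|\varphi_l(x)|\,\mathbb Eh(R_lg).$$

Thus (12) fails at level $\vartheta(\mathcal U)$.

(b) Take $\Lambda$ from Proposition 3.1, and put

$$b=(20r\Lambda^2)^3,\qquad N=\lfloor L/(\Lambda b^r)\rfloor.$$

For $C$ large enough, $L\ge\varepsilon^{-C}$ implies $N\ge2r\Lambda$. Let $L_0,\Psi,f$ be as in that proposition, and set $t=rL_0$ and $d=\lfloor N/\Lambda\rfloor$. Then $r\le d\le t$ and $b\ge(10t/d)^3$.

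Since $L_0b^r\le L$, we may label some of the blocks in (14) by the tuples $(l,j_1,\dots,j_r)\in[L_0]\times[b]^r$. Index the rows of $y\in\{\pm1\}^{t\times b}$ by $[L_0]\times[r]$. Define $v(y)$ to be zero on unlabeled blocks, and put

$$v(y)_{(l,j_1,\dots,j_r)}=\xi\big(y_{(l,1),j_1},\dots,y_{(l,r),j_r}\big).$$

By (12), the linear function

$$\ell_y(X,x)=v(y)^\top Xv(y)-\sum_{i=1}^Lx_ih(v(y)_i)$$

is nonnegative on $\mathcal X(1)$.

Each $J\in[b]^t$ selects one labeled block for every $l\in[L_0]$. Let $x^J$ be the indicator of the selected blocks. Let $X^J$ be the matrix of $\gamma\Psi$ on these blocks, with zeros elsewhere. Proposition 3.1(i) shows that $(X^J,x^J)\in\mathcal X(\gamma)$. By construction,

$$\ell_y(X^J,x^J)=f(y_J).$$

Suppose that a $\gamma$-tight approximation has a formulation of size $s$. By Lemma 3.1, the matrix $(f(y_J))$ has psd rank at most $s+1$. Lemma 3.2, applied to $f/(\Lambda N)$ with $\nu=\Lambda^{-2}$, gives

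$$s+1\ge\frac{e^{d/4}}{8\Lambda^2}\ge\varepsilon^{C_1}\exp(\varepsilon^{C_1}L),$$

where $C_1$ depends only on $\mathcal U$ and $\xi$. For $C$ sufficiently larger than $C_1$ and $L\ge\varepsilon^{-C}$, this implies $s\ge\exp(\varepsilon^CL)$. □

### 4.2 Entrywise Interval Uncertainty

We can now answer Problem 2.1.

**Theorem 4.2** (Threshold at $\pi/2$) *There is an absolute constant $C$ such that the following statements hold for $0<\varepsilon\le1/2$.*

*(a) Every interval LMI of order $n$ in $m$ variables has a $\pi/2$-tight approximation of size at most $2n+2m$.*

*(b) It also has a $(\pi/2-\varepsilon)$-tight approximation of size at most $2m+16n\varepsilon^{-1}4^{\sqrt\varepsilon\,n}$.*

*(c) For even $n\ge\varepsilon^{-C}$, every $(\pi/2-\varepsilon)$-tight approximation of the interval LMI (2) has size at least $\exp(\varepsilon^Cn)$.*

*Proof* Part (a) is Lemma 2.1.

For (b), use Proposition 2.1 with $q=2$ and $p=\lceil\varepsilon^{-1/2}\rceil$. From (4) and $\gamma\ge1$,

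$$\frac\pi2-\gamma=\frac{\gamma(\pi-2)}{p(p-1)}\ge\frac{\pi-2}{p(p-1)}.$$

If this lower bound is at least $\varepsilon$, the factor is as required. Since $p^2\le4/\varepsilon$ and $4^{\lceil n/p\rceil}\le4\cdot4^{\sqrt\varepsilon n}$, so is the size. This covers $p=2$.

For $p\ge3$, we have $\varepsilon<(p-1)^{-2}$, and it suffices to check that $\gamma(\pi-2)(p-1)/p\ge1$. Both $\gamma$ and $(p-1)/p$ increase with $p$. For $p=3$ we have $\gamma=3\pi/(4+\pi)$, and the product equals $2\pi(\pi-2)/(4+\pi)>1$. Hence the same $p$ works in all cases.

For (c), observe that (2) is (14) for the segment $\mathcal U$ with $h(u)=2|u_1u_2|$. The test map $\xi(\omega)=\omega$ on $\{\pm1\}^2$ has identity covariance, with $a=2$ and $a_0=4/\pi$. Thus $\vartheta(\mathcal U,\xi)=\pi/2$. Apply Theorem 4.1(b) with $L=n/2$, increasing $C$ by one. □

*Remark 4.1* The parameter $\varepsilon$ may depend on $n$. For large $n$, even the factor $\pi/2-n^{-1/(2C)}$ requires size $e^{\sqrt n}$ for (2).

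*Remark 4.2* The constraint (2) also belongs to the class with linearly transformed uncertainty studied in [1, Sect. 3]. Its interval matrix is $\operatorname{diag}(\delta_1,\dots,\delta_L)$. The left factor selects the odd coordinates, and the right factor selects the even ones and scales them by $x$. The lower bound therefore applies to that class as well.

### 4.3 The Matrix Cube Theorem and Nesterov's Theorem

Consider the constraint

$$\bar F(x)+\sum_l\delta_lA_l(x)\succeq0\qquad\forall\,|\delta_l|\le\rho,\tag{16}$$

where the $A_l(x)$ are affine in $x$ and always have rank at most $\mu$. The matrix cube theorem [2] states that the relaxation $\bar F(x)\succeq\sum_lY_l$, $Y_l\succeq\pm A_l(x)$, is $\vartheta_\mu$-tight, where

$$\frac1{\vartheta_\mu}=\min\Big\{\mathbb E\Big|\sum_{i=1}^\mu\lambda_ig_i^2\Big|:\ \sum_i|\lambda_i|=1\Big\}\tag{17}$$

and the $g_i$ are independent standard normal variables.

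**Corollary 4.1** (Optimality of the Matrix Cube Constants) *For every fixed $\mu\ge2$ and $\gamma\in[1,\vartheta_\mu)$, there is a family of constraints (16), of orders $n=\mu L$, whose $\gamma$-tight approximations all have size $2^{\Omega(n)}$.*

*Proof* Let $\lambda$ attain the minimum in (17), and let $\mathcal U$ be the segment with endpoints $\pm\operatorname{diag}(\lambda)$. Then (14) has the form (16). If $\xi$ is uniform on $\sqrt\mu\,e_1,\dots,\sqrt\mu\,e_\mu$, then $\mathbb E\xi\xi^\top$ is the identity, $\mathbb Eh(\xi)=1$ and $\mathbb Eh(g)=1/\vartheta_\mu$. Hence $\vartheta(\mathcal U)\ge\vartheta_\mu$, and Theorem 4.1 applies. □

For even $\mu$, the choice $\lambda_i=(-1)^i/\mu$ shows that $\vartheta_\mu\ge\sqrt{\mu/2}$. Thus, without a rank restriction, no constant factor can be guaranteed at subexponential size.

Nesterov's theorem [3] states that, for $W\succeq0$, the maximum of $\operatorname{tr}WZ$ over $Z\succeq0$ with unit diagonal is at most $\frac\pi2\max_{y\in\{\pm1\}^n}y^\top Wy$.

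**Corollary 4.2** (Optimality of Nesterov's Constant) *Fix $\gamma\in[1,\pi/2)$. Let $\mathcal P\subseteq\mathbb S^n$ contain $yy^\top$ for all $y\in\{\pm1\}^n$, and suppose that*

$$\operatorname{tr}WZ\le\gamma\max_{y\in\{\pm1\}^n}y^\top Wy\qquad\forall Z\in\mathcal P,\ \forall W\succeq0.$$

*Then $\mathcal P$ has size $2^{\Omega(n)}$.*

*Proof* Let $\mathcal U=\{\Delta\in\mathbb S^\mu:|\Delta_{ij}|\le1\}$, so that $h(u)=(\sum_i|u_i|)^2$. For $\xi(\omega)=\omega$ on $\{\pm1\}^\mu$,

$$\vartheta(\mathcal U,\xi)=\frac{\mu}{1+\frac2\pi(\mu-1)},$$

which tends to $\pi/2$. Fix $\mu$ and $\gamma'$ with $\gamma<\gamma'<\vartheta(\mathcal U,\xi)$, and apply Proposition 3.1 with $\gamma'$. Let $A$ be the matrix of $\Psi$, and put $t=\mu L_0$.

Part (i) gives $v^\top Av\ge(\sum_i|v_i|)^2/L_0$, the sum being over all $t$ coordinates. Hence $A$ is positive definite, and $W=A^{-1}/L_0$ satisfies $z^\top Wz\le1$ on $\{\pm1\}^t$.

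The matrix $Z_0=\tilde{\mathbb E}zz^\top$ is positive semidefinite and has trace $t$. Part (iii) gives $\gamma'\operatorname{tr}AZ_0\le\mu^2L_0$. Since $t^2\le(\operatorname{tr}AZ_0)(\operatorname{tr}A^{-1}Z_0)$, it follows that $\operatorname{tr}WZ_0\ge\gamma'$. Therefore $f_1(z)=1-z^\top Wz/\gamma$ takes values in $[0,1]$, and $\tilde{\mathbb E}f_1\le1-\gamma'/\gamma<0$.

By Lemma 3.2, the matrix $(f_1(y_J))$ has psd rank $2^{\Omega(N)}$ for a constant $b$. Choose $N$ proportional to $n$ with $tb\le n$, and pad $y$ with ones. Let $W_J\in\mathbb S^n$ equal $W$ on the coordinates selected by $J$ and zero elsewhere. The function $1-\operatorname{tr}(W_JZ)/\gamma$ is nonnegative on $\mathcal P$, and equals $f_1(y_J)$ at $Z=yy^\top$. Lemma 3.1 completes the proof. □

## 5 Conclusions

The two formulations of Calafiore and Dabbene represent the only two worst-case growth regimes for a fixed level of conservatism. Linear size gives the factor $\pi/2$, and every smaller constant requires size exponential in the order of the LMI. For independent perturbations from a fixed centrally symmetric polytope, the transition from polynomial to exponential size occurs at $\vartheta(\mathcal U)$.

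The lower bounds concern semidefinite descriptions of the feasible set, and not the running time of algorithms. The hard instances have uncertain coefficients multiplying design variables, and we have not proved the same threshold when only $F_0$ is uncertain. The exact exponential rate, as a function of the factor, also remains open.
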